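\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{times}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\grad}{\nabla}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Radial FTRL Needs Negative Learning Rates to Minimize\\
Variationally Coherent Functions in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Orabona and P\'al proved that an instance of Follow The Regularized Leader (FTRL)
with rescaled gradients converges on every Lipschitz variationally coherent
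function on $\R^d$. We show that no choice of radial regularizers and
non-negative learning rates extends this to Hilbert space. We construct one
smooth variationally coherent function on $\ell^2$ on which, with exact
gradients, all such choices keep the iterates in a fixed hyperplane that misses
the minimizer. The iterates do not converge to the minimizer even weakly, and
the suboptimality gap stays above a constant. The same function defeats gradient
descent, heavy ball, Nesterov's method and Halpern's iteration, for all
non-negative parameters. A second example shows that learning rates of both signs
also fail if the regularizers are quadratic and non-decreasing. The two
restrictions cannot be dropped together. With signed learning rates and
oscillating quadratic regularizers, FTRL converges in norm on every Lipschitz
variationally coherent function with Lipschitz gradient. This holds almost
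surely under bounded stochastic gradients, along a set of rounds of density one.
\end{abstract}

\section{Introduction}

We study the minimization of a differentiable function $F$ on a Hilbert space
from exact or noisy gradients. Hilbert spaces are the usual setting for
\emph{parameter-free} algorithms, whose guarantees on convex functions do not
depend on the dimension and therefore apply to kernel methods
\citep{McMahanO14,Orabona14,OrabonaP16}.

Our functions are \emph{variationally coherent} \citep{ZhouMBBG17,ZhouMBBG20}:
away from the minimizer $x^*$, a short enough step along the negative gradient
strictly decreases the distance to $x^*$. \citet{OrabonaP21} gave a parameter-free
algorithm whose iterates converge almost surely on all such functions on $\R^d$,
provided that the stochastic gradients are bounded. It is an instance of Follow
The Regularized Leader (FTRL) with \emph{rescaled gradients}, a scheme with two
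degrees of freedom: the regularizers and the learning rates. Its regularizers are
\emph{radial}, that is, functions of the norm.

The dimension plays no role in their rates for convex functions. It does enter
their convergence theorem, whose proof uses the compactness of balls. They point
this out, and they observe that a uniform version of coherence due to
\citet{Bottou98} would give the result in Hilbert spaces. This leaves open whether
compactness is needed for coherence itself. One might expect the only difficulty
to be that gradients become small, which larger learning rates would repair. One
might also expect weak convergence to survive, as it does for convex functions.

In this paper, we show that both expectations are wrong. We construct a single
smooth variationally coherent function on $\ell^2$ on which FTRL with rescaled
gradients fails for \emph{all} radial regularizers and \emph{all} non-negative
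learning rates, even if they are chosen with full knowledge of the function. With
exact gradients, the iterates never leave a hyperplane at distance one from $x^*$.
Non-negative momentum does not help, and neither does averaging the output.

We then ask which restriction causes the failure. Learning rates of both signs do
not suffice with non-decreasing quadratic regularizers, as a second example shows.
However, if the regularizers may also oscillate, then FTRL can approximate any
point that can be formed from gradients by linear operations, while storing a
single vector. For Lipschitz functions with Lipschitz gradient, this gives almost
sure convergence in norm along a set of rounds of density one. So both degrees of
freedom are needed, and each must be used in a way that standard analyses exclude.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} fixes
the setting. The results are stated in Section~\ref{sec:main}.
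Section~\ref{sec:signed} studies signed learning rates, and
Section~\ref{sec:ingredients} collects the ingredients shared by the two examples.
The theorems are proved in Section~\ref{sec:proofs}, with two constructions left
to the appendices. Section~\ref{sec:discussion} lists limitations and open
questions.

\section{Related Work}
\label{sec:related}

FTRL with linear losses, or dual averaging, goes back to \citet{Shalev07} and
\citet{Nesterov09}. We use the version with rescaled gradients of
\citet{OrabonaP21}. Their question about lower bounds for convex functions with an
unknown distance to the minimizer was addressed by \citet{CarmonH24}. Our subject
is their other guarantee. The convergence results of \citet{ZhouMBBG17,ZhouMBBG20}
for variationally coherent functions are also finite-dimensional.

The classical counterexamples in Hilbert space concern nonexpansive maps
\citep{GenelL75} and gradient flows of convex functions \citep{Baillon78}. In them,
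the trajectory converges weakly to a solution but not in norm. For nonexpansive
maps, shrinking towards the initial point restores convergence in norm
\citep{Halpern67,Wittmann92}. \citet{SiegelW23} compare how fast convex function
values decay in finite and infinite dimension. In our examples weak convergence and
convergence of the values both fail, and shrinking does not help. We know of no
earlier example of this kind for variationally coherent functions.

There are negative results of other kinds in finite dimension.
\citet[Proposition~6.10]{AnagnostidesFSZ25} prove that $\Omega(2^d)$ gradients are
needed under the non-strict version of coherence, the Minty condition. Their
functions are flat outside a ball, which variational coherence forbids.
\citet{AnagnostidesPPS26} show that FTRL can fail to converge in constrained
optimization. Our problems are unconstrained.

Our examples use closed sets without a nearest point to a given point. Complements
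of convex sets are a classical object in the study of nearest points
\citep{Asplund69}. The calculation that rules out nearest points is a version of
the ``hard case'' of the trust region subproblem \citep{MoreS83}, for an operator
without eigenvectors.

Our positive result borrows two ideas. The first is to compute in a register that
already holds data and then undo the computation, as in \citet{BenOrC92} and in
catalytic computation \citep{BuhrmanCKLS14}. The second is to approach a Minty
solution by projecting onto the half-spaces cut out by past gradients
\citep{YeH15,BurachikD16}. That negative step sizes can be necessary and sufficient
for convergence was shown by \citet{ShugartA25} for gradient descent-ascent on
convex-concave problems. Our problem and our mechanism are different.

\section{Problem Setup and Notation}
\label{sec:setup}

\paragraph{Problem Setup}
Let $H$ be a real separable Hilbert space. We use the definition of
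\citet{OrabonaP21}, with $H$ in place of $\R^d$.

\begin{definition}[Variationally coherent function]
A continuously differentiable $F:H\to\R$ is \emph{variationally coherent} with
minimizer $x^*$ if
\begin{equation}
\label{eq:vc}
\ip{\grad F(x)}{x-x^*}>0 \qquad \text{for all } x\ne x^* .
\end{equation}
\end{definition}

Such a function increases strictly along every ray from $x^*$, so $x^*$ is its
unique minimizer. We call $F$ \emph{smooth} if it is $C^\infty$ and its first two
derivatives are bounded. In that case $F$ and $\grad F$ are both Lipschitz.

In round $t$, the algorithm queries a point $x_t$ and receives a vector $g_t$. The
initial point is the origin. Gradients are \emph{exact} if $g_t=\grad F(x_t)$. They
are \emph{unbiased} if $\Exp[g_t\mid\cF_t]=\grad F(x_t)$, where $\cF_t$ is generated
by everything that precedes $g_t$. In statements about unbiased gradients, the
parameters of round $t$ are $\cF_t$-measurable.

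\paragraph{Notation}
We write $(a)_+=\max\{a,0\}$, and $\partial p$ for the subdifferential of a convex
function $p$. For a random vector $X$, let $\norm{X}_{2}=(\Exp\norm{X}^2)^{1/2}$. We
fix a non-decreasing $C^\infty$ function $\chi:\R\to[0,1]$ that equals $0$ on
$(-\infty,\frac12]$ and $1$ on $[1,\infty)$.

\section{Main Results}
\label{sec:main}

FTRL with rescaled gradients plays the minimizer $x_t$ of
$\phi_t(x)-\ip{\theta_{t-1}}{x}$, where $\theta_t=-\sum_{i\le t}\eta_i g_i$. If $\phi_t$
is radial and the minimizer is unique, then $x_t=\lambda_t\theta_{t-1}$ for some
$\lambda_t\ge0$. The quadratic regularizer $\phi_t(x)=\norm{x}^2/(2\lambda_t)$ produces
any prescribed $\lambda_t>0$. So we describe the regularizers by the numbers
$\lambda_t$. To strengthen the main negative result, we also allow momentum terms.
FTRL itself is the case $\beta_{t,i}=0$.

\begin{algorithm}[H]
\caption{\textsc{Radial FTRL with rescaled gradients and momentum}}
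\label{alg:ftrl}
\begin{algorithmic}[1]
\REQUIRE{Scales $\lambda_t$, learning rates $\eta_t$, momentum weights $\beta_{t,i}$}
\STATE{$\theta_0\leftarrow 0$}
\FOR{$t=1,2,\dots$}
\STATE{Query $x_t\leftarrow\lambda_t\theta_{t-1}$ and receive $g_t$}
\STATE{$\theta_t\leftarrow\theta_{t-1}-\eta_t g_t
+\sum_{i=0}^{t-2}\beta_{t,i}(\theta_{t-1}-\theta_i)$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We prove four results. The first is the main one.

\begin{theorem}[Non-negative learning rates fail]
\label{thm:nonneg}
There are a smooth variationally coherent $F:\ell^2\to\R$ with minimizer $x^*$,
$\norm{x^*}=\sqrt2$, and a closed hyperplane $H_0$ through the origin such that
\begin{equation}
\label{eq:far}
\norm{x-x^*}\ge1 \quad\text{and}\quad F(x)-F(x^*)>\tfrac12
\qquad\text{for all } x\in H_0 ,
\end{equation}
and the following holds. For all $\lambda_t\ge0$, $\eta_t\ge0$ and $\beta_{t,i}\ge0$,
Algorithm~\ref{alg:ftrl} with exact gradients has $x_t\in H_0$ for every $t$.
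\end{theorem}

The function is fixed before the parameters. Hence the theorem covers every
adaptive rule that produces non-negative parameters, including normalized steps,
line searches and rules that know $x^*$. Since $H_0$ is a closed subspace,
\eqref{eq:far} also holds for all averages and all weak cluster points of the
iterates. The following methods are special cases.
\begin{itemize}[nosep]
\item With $\beta_{t,i}=0$: the algorithm of \citet{OrabonaP21} with any of its
learning rates, dual averaging, coin betting \citep{OrabonaP16}, and every
iteration $x_{t+1}=\alpha_t x_t-\gamma_t g_t$ with $\alpha_t>0$, $\gamma_t\ge0$. The last
family contains gradient descent, weight decay and Halpern's iteration anchored at
the initial point.
\item With $\lambda_t=1$: heavy ball, nonlinear conjugate gradients with
non-negative coefficients, and Nesterov's method. For the latter, the
extrapolation counts as a separate round with $\eta_t=0$.
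\end{itemize}
The minimizer is not degenerate: near it, $F(x)=-\exp(-\norm{x-x^*}^2)$. Multiplying
$F$ by a positive constant gives any desired bound on the gradients.

Exact gradients are unbiased, so Theorem~\ref{thm:nonneg} already shows that the
convergence theorem of \citet{OrabonaP21} does not extend to $\ell^2$. The failure
is also stable under small noise of any distribution.

\begin{theorem}[Small noise does not help]
\label{thm:noise}
Let $F$ be the function of Theorem~\ref{thm:nonneg}. Run Algorithm~\ref{alg:ftrl}
with unbiased gradients, $\beta_{t,i}=0$, $\eta_t\ge0$ and $0\le\lambda_t\le\Lambda$ for
a constant $\Lambda>0$. Then, for an absolute constant $C$,
\[
\Pr\big[F(x_t)-F(x^*)>1 \text{ for all } t\big]
\ge 1-C\Lambda^2\sum_{t=1}^\infty\Exp\big[\eta_t^2\norm{g_t-\grad F(x_t)}^2\big].
\]
\end{theorem}

Next we allow learning rates of both signs. A non-increasing sequence $\lambda_t$
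corresponds to non-decreasing quadratic regularizers.

\begin{theorem}[Non-decreasing quadratic regularizers fail]
\label{thm:monotone}
There are a smooth variationally coherent $F:\ell^2\to\R$ and a closed hyperplane
$H_0$ through the origin that satisfy \eqref{eq:far} and the following. For all
$\eta_t\in\R$ and all $\lambda_1\ge\lambda_2\ge\dots>0$, Algorithm~\ref{alg:ftrl} with
$\beta_{t,i}=0$ and exact gradients has $x_t\in H_0$ for every $t$.
\end{theorem}

In particular, gradient descent fails for all real step sizes. The last theorem
shows that the restrictions in Theorems~\ref{thm:nonneg} and~\ref{thm:monotone}
cannot both be removed.

\begin{theorem}[Signed learning rates and oscillating regularizers succeed]
\label{thm:signed}
Let $G>0$. There are a set $\mathcal{T}\subseteq\mathbb{N}$ of density one and a
deterministic rule that chooses $\eta_t\in\R$ and $\lambda_{t+1}>0$ from
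$\norm{x_1},\dots,\norm{x_t}$, with the following property. Let $F:H\to\R$ be
variationally coherent and $G$-Lipschitz, with Lipschitz gradient. Let the gradients
be unbiased, with $\norm{g_t}\le G$. Then Algorithm~\ref{alg:ftrl} with
$\beta_{t,i}=0$ satisfies
\[
\lim_{t\to\infty,\ t\in\mathcal{T}}\norm{x_t-x^*}=0 \qquad\text{almost surely.}
\]
\end{theorem}

The rule knows neither $\norm{x^*}$ nor the Lipschitz constant of $\grad F$, and
$\theta_t$ is the only vector that it stores. It applies to both of our examples. It
is extremely slow, and its purpose is to show where the negative results end.

\section{FTRL with Signed Learning Rates}
\label{sec:signed}

In this section $G=1$, the function $F$ is $1$-Lipschitz, and the gradients are
unbiased with $\norm{g_t}\le1$. Every iteration of the form
\begin{equation}
\label{eq:primal}
x_1=0,\qquad x_{t+1}=\alpha_t x_t-\gamma_t g_t,\qquad \alpha_t>0,\ \gamma_t\in\R ,
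\end{equation}
is an instance of Algorithm~\ref{alg:ftrl} without momentum. Indeed, take
$\lambda_1=1$, $\lambda_{t+1}=\alpha_t\lambda_t$ and $\eta_t=\gamma_t/\lambda_{t+1}$. A
\emph{program} is a finite deterministic list of pairs $(\alpha,\gamma)$, used in
consecutive rounds of \eqref{eq:primal}.

We describe the points that an algorithm with unlimited memory could form by formal
expressions, called \emph{terms}. The symbol $0$ is a term. If $\tau,\tau'$ are terms
and $c$ is rational, then $\grad\tau$ and $\tau+c\tau'$ are terms. Given $F$, their
values are
\[
[0]=0,\qquad [\grad\tau]=\grad F([\tau]),\qquad [\tau+c\tau']=[\tau]+c[\tau'] .
\]
There are countably many terms. Since $\norm{\grad F}\le1$, each term has a bound
$\norm{[\tau]}\le M_\tau$ that does not depend on $F$.

\begin{lemma}[Terms approximate the minimizer]
\label{lem:terms}
Let $F$ be variationally coherent, and let $N$ be the closure of the set of values of
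terms. Then $N$ is a linear subspace that contains $x^*$.
\end{lemma}
\begin{proof}
The values form a vector space over the rationals that $\grad F$ maps into itself.
So $N$ is a closed subspace, and $\grad F(N)\subseteq N$ by continuity. Let $\bar x$
be the orthogonal projection of $x^*$ onto $N$. Then
$\ip{\grad F(\bar x)}{\bar x-x^*}=0$, and \eqref{eq:vc} gives $\bar x=x^*$.
\end{proof}

The next lemma says that a program can add the value of any term to the current
iterate. The old iterate is first shrunk, so that it hardly affects the gradients,
and it is magnified again at the end.

\begin{lemma}[Translation by a term]
\label{lem:translate}
For every term $\tau$, every $c\in\R$ and all $L,R,\epsilon>0$, there is a program with
the following property. If $\grad F$ is $L$-Lipschitz and the program starts from an
iterate $X$ with $\norm{X}_2\le R$, then it ends at an iterate $X'$ with
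\[
\norm{X'-X-c[\tau]}_2\le\epsilon .
\]
\end{lemma}
\begin{proof}
We use induction on the term, for all $c,L,R,\epsilon$ at once. For $0$, use the empty
program. For $\tau+c'\tau'$, run the program for $(\tau,c)$ and then the one for
$(\tau',cc')$. Each has accuracy $\epsilon/2$, and the second has radius
$R+|c|M_\tau+\epsilon$.

For $\grad\tau$, let $\rho\in(0,1)$ and $m=\lceil\rho^{-2}\rceil$, and do the following.
\begin{enumerate}[nosep]
\item Multiply the iterate by $\rho$.
\item Add $[\tau]$ with accuracy $\rho^2$, by the induction hypothesis.
\item Make $m$ steps with $\alpha=1$ and $\gamma=-\rho c/m$. Let $\bar g$ be the
average of their gradients.
\item Add $-[\tau]$ with accuracy $\rho^2$, by the induction hypothesis with radius
$R+M_\tau+1+|c|$.
\item Multiply the iterate by $1/\rho$.
\end{enumerate}
The result is $X'=X+c\bar g+(e+e')/\rho$, where $e$ and $e'$ are the errors of steps 2
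and 4. The iterate moves by at most $\rho|c|$ during step 3. So each query $x$ of
that step satisfies $\norm{x-[\tau]}_2\le\rho(R+1+|c|)$. The noise terms
$g_t-\grad F(x_t)$ are martingale differences with second moment at most $1$.
Therefore
\[
\norm{\bar g-\grad F([\tau])}_2\le m^{-1/2}+L\rho(R+1+|c|).
\]
It follows that $\norm{X'-X-c[\grad\tau]}_2\le2\rho+|c|\rho\,(1+L(R+1+|c|))$. This is at
most $\epsilon$ for small $\rho$.
\end{proof}

Step 4 needs learning rates of the opposite sign to those of step 2, and step 5
decreases the regularizer. These are the two operations that
Theorems~\ref{thm:nonneg} and~\ref{thm:monotone} exclude.

\section{Ingredients of the Examples}
\label{sec:ingredients}

Suppose that a closed set $K$ misses $x^*$ and that gradient steps never leave $K$.
Then $K$ has no point nearest to $x^*$, because a short step from such a point would
get closer. So $K$ is not convex and the dimension is infinite. In both examples,
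$K$ is the complement of a convex set. It is built from an operator without
eigenvectors.

\paragraph{The space}
For $\delta\in(0,\frac12)$, let
\[
Y=L^2([\delta,1]),\qquad H_0=\R\times Y,\qquad H=H_0\times\R .
\]
The space $H$ is isometric to $\ell^2$. We identify $H_0$ with $H_0\times\{0\}$ and
write its points as $(a,y)$. On $Y$, define
\[
(By)(s)=s\,y(s),\qquad q(y)=\ip{By}{y}^{1/2},\qquad
w(s)=\frac{1-s}{s\sqrt{2\ln(1/\delta)}} .
\]
The function $q$ is a norm, and $\sqrt\delta\norm{y}\le q(y)\le\norm{y}$. Integrating
over $[\delta,\frac12]$ gives $\norm{w}^2\ge(1/\delta-2)/(8\ln(1/\delta))$, which tends
to infinity as $\delta\to0$. We fix $\delta$ such that
\begin{equation}
\label{eq:w-large}
\norm{w}\ge8c_0,\qquad\text{where } c_0=2+16\sup\chi' .
\end{equation}

\begin{lemma}[Secular function]
\label{lem:secular}
Let $I(\mu)=\int_\delta^1\frac{s\,w(s)^2}{(\mu-s)^2}\,ds$. Then $I(\mu)\le I(1)=\frac12$
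for $\mu\ge1$, $I(\mu)=\infty$ for $\delta\le\mu<1$, and $I(\mu)>1$ for $0\le\mu<\delta$.
In particular, $I(\mu)\ne1$ for all $\mu\ge0$.
\end{lemma}
\begin{proof}
We have $I(1)=\frac{1}{2\ln(1/\delta)}\int_\delta^1\frac{ds}{s}=\frac12$, and $I$
decreases on $[1,\infty)$. If $\delta\le\mu<1$, then $w$ is continuous and non-zero at
$\mu$, so the integral diverges. If $0\le\mu<\delta$, then $(\mu-s)^2\le s$, so
$I(\mu)\ge\norm{w}^2>1$.
\end{proof}

\paragraph{Hiding the minimizer}
The next lemma turns a function that keeps the iterates away from a point
$x'\in H_0$ into one that keeps them in $H_0$. The gradient has a component outside
$H_0$ only where a cutoff $\sigma$ is less than $1$.

\begin{lemma}[Gluing]
\label{lem:glue}
Let $x'\in H_0$. Let $\sigma:H_0\to[0,1]$ be smooth, vanish near $x'$, and satisfy
$\ip{\grad\sigma(x)}{x-x'}\ge0$ for all $x$. Let $f$ be $C^\infty$ on a neighborhood of
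the closed support of $\sigma$. Suppose that on this support $f>0$,
$\ip{\grad f(x)}{x-x'}>0$, and $f$ and its first two derivatives are bounded. Then
\[
F(x,b)=\sigma(x)f(x)-(1-\sigma(x))\exp\big(-\norm{x-x'}^2-(b-1)^2\big)
\]
is smooth and variationally coherent on $H$, with $x^*=(x',1)$ and $F(x^*)=-1$, and it
satisfies \eqref{eq:far}. If $\sigma(x)=1$, then $F(x,b)>0$ and
$\grad F(x,b)=(\grad f(x),0)$ for all $b$.
\end{lemma}
\begin{proof}
Smoothness follows from the product rule. Let $\Delta=(x,b)-x^*$ and
$E=\exp(-\norm{\Delta}^2)$. Then
\[
\ip{\grad F(x,b)}{\Delta}
=(f+E)\ip{\grad\sigma}{x-x'}+\sigma\ip{\grad f}{x-x'}+2(1-\sigma)E\norm{\Delta}^2 ,
\]
where the first two terms are read as zero outside the support of $\sigma$. All three
terms are non-negative. The second is positive if $\sigma>0$, and the third is
positive if $\sigma<1$ and $\Delta\ne0$. This proves \eqref{eq:vc}. Since
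$F(x,0)\ge-1/e$, we get \eqref{eq:far}. Finally, $\grad\sigma$ vanishes wherever
$\sigma$ takes its maximal value $1$.
\end{proof}

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:nonneg}}
\label{sec:proof-nonneg}

The scales $\lambda_t$ are arbitrary, so the set that traps the iterates must be a
cone. We use $\{p\ge0\}$, where
\[
p(a,y)=\ip{w}{y}-a+q(y).
\]
The function $p$ is convex, positively homogeneous and $\ell$-Lipschitz, with
$\ell=\norm{w}+2$. Its subdifferential is
\begin{equation}
\label{eq:subdiff}
\partial p(a,y)=\{(-1,w+\xi):\xi\in\partial q(y)\}.
\end{equation}
Every $\xi\in\partial q(y)$ has norm at most $1$, and $\partial q(y)=\{By/q(y)\}$ for
$y\ne0$. Since $q$ is a norm, $\partial q(y)\subseteq\partial q(\lambda y)$ for all
$\lambda\ge0$.

The following lemma gives a function whose negative gradient decreases the norm but
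does not decrease $p$. It is proved in Appendix~\ref{app:cone}.

\begin{lemma}[Cone]
\label{lem:cone}
There is a positive $C^\infty$ function $f$ on $H_0\setminus\{0\}$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $f$ and its first two derivatives are bounded outside every ball around $0$;
\item $\ip{\grad f(z)}{z}>0$ for all $z\ne0$;
\item $\ip{\grad f(z)}{n}\le0$ whenever $z\ne0$, $p(z)\ge0$ and $n\in\partial p(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
Apply Lemma~\ref{lem:glue} to the point $x'=(1,0)$, the function $x\mapsto f(x-x')$
and the cutoff $\sigma(x)=\chi(4\ell^2\norm{x-x'}^2)$. The resulting $F$ is smooth and
variationally coherent, satisfies \eqref{eq:far}, and has $\norm{x^*}=\sqrt2$.

Extend $p$ to $H$ by ignoring the last coordinate. We claim that if $\theta\in H$,
$\lambda\ge0$ and $p(\lambda\theta)\ge-\frac12$, then
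\begin{equation}
\label{eq:key}
F(\lambda\theta)>0,\qquad \grad F(\lambda\theta)\in H_0,\qquad
\ip{\grad F(\lambda\theta)}{n}\le0\quad\text{for all } n\in\partial p(\theta).
\end{equation}
Indeed, let $(a,y)$ be the component of $\theta$ in $H_0$, and let
$z=\lambda(a,y)-x'=(\lambda a-1,\lambda y)$. Then $p(z)=p(\lambda\theta)+1\ge\frac12$. So
$\norm{z}\ge1/(2\ell)$, and the cutoff equals $1$. Lemma~\ref{lem:glue} gives
$F(\lambda\theta)>0$ and $\grad F(\lambda\theta)=(\grad f(z),0)$. By \eqref{eq:subdiff},
$\partial p(a,y)\subseteq\partial p(z)$. Lemma~\ref{lem:cone}(iii) then gives the last
part of \eqref{eq:key}.

We show by induction that $\theta_0,\dots,\theta_t\in H_0$ and
$0=p(\theta_0)\le\dots\le p(\theta_t)$. Suppose that this holds for $t-1$, and let
$n\in\partial p(\theta_{t-1})$. We have $p(x_t)=\lambda_tp(\theta_{t-1})\ge0$. So
\eqref{eq:key} gives $g_t\in H_0$ and $\ip{g_t}{n}\le0$, and in particular
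$\theta_t\in H_0$. For $i\le t-2$, convexity gives
$\ip{n}{\theta_{t-1}-\theta_i}\ge p(\theta_{t-1})-p(\theta_i)\ge0$. By convexity again,
\[
p(\theta_t)\ge p(\theta_{t-1})-\eta_t\ip{n}{g_t}
+\sum_{i=0}^{t-2}\beta_{t,i}\ip{n}{\theta_{t-1}-\theta_i}\ge p(\theta_{t-1}).
\]
This completes the induction. Hence $x_t=\lambda_t\theta_{t-1}\in H_0$ for every $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We may assume that the sum in the statement, call it $V$, is finite. Choose
$n_t\in\partial p(\theta_{t-1})$ by \eqref{eq:subdiff}, with $\xi=0$ when $y=0$. Then
\[
Z_t=\sum_{i=1}^t\eta_i\ip{g_i-\grad F(x_i)}{n_i}
\]
is a martingale with $\Exp Z_t^2\le\ell^2V$. By the maximal inequality,
$\sup_t|Z_t|\le1/(2\Lambda)$ with probability at least $1-4\ell^2\Lambda^2V$.

On this event, we show by induction that $p(\theta_t)\ge-Z_t$. This is clear for
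$t=0$. If it holds for $t-1$, then $p(x_t)\ge-\frac12$, so \eqref{eq:key} applies in
round $t$ and
\[
p(\theta_t)\ge p(\theta_{t-1})-\eta_t\ip{g_t}{n_t}
\ge p(\theta_{t-1})-(Z_t-Z_{t-1})\ge-Z_t .
\]
Thus \eqref{eq:key} applies in every round, and $F(x_t)>0=F(x^*)+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}
\label{sec:proof-monotone}

Steps of both signs are now allowed, so the gradient must be tangent to the boundary
of the trap. On the other hand, the trap has to be invariant only under
contractions. We replace the cone by a hyperboloid. Let
\[
\omega(y)=\sqrt{1+q(y)^2},\qquad h(y)=2+\omega(y),\qquad
\mathcal{C}=\{(a,y):a\ge h(y)\},\qquad x'=(5,w).
\]
Let $\Pi$ be the nearest point projection onto the closed convex set $\mathcal{C}$. The
following lemma is proved in Appendix~\ref{app:hyperboloid}.

\begin{lemma}[Hyperboloid]
\label{lem:hyperboloid}
On $H_0\setminus\mathcal{C}$, the function $f(x)=2-\exp(-\norm{\Pi x-x'}^2)$ is
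$C^\infty$, has bounded first and second derivatives, and satisfies
\[
\ip{\grad f(x)}{x-x'}>0,\qquad \ip{\grad f(x)}{x-\Pi x}=0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $\sigma(a,y)=\chi(h(y)-a)$. The function $h(y)-a$ is smooth and convex. It is
negative at $x'$, because $q(w)^2\le I(1)=\frac12$. So it increases along rays from
$x'$ wherever it is positive. Hence $\sigma$ and $f$ satisfy the assumptions of
Lemma~\ref{lem:glue}. Let $F$ be the resulting function, and let
\[
K=\{x\in H_0:\dist(x,\mathcal{C})\ge1\}.
\]
We have $0\in K$, since $a\ge3$ on $\mathcal{C}$. For $x=(a,y)\in K$ we have
$h(y)-a\ge\dist(x,\mathcal{C})\ge1$. So $\sigma(x)=1$ and $\grad F(x)=\grad f(x)\in H_0$.

\emph{Gradient steps of either sign preserve $K$.} Let $x\in K$. The set $\mathcal{C}$
lies in the half-space $\{v:\ip{x-\Pi x}{v-\Pi x}\le0\}$, which is at distance
$\norm{x-\Pi x}\ge1$ from $x$. By Lemma~\ref{lem:hyperboloid}, moving along
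$\grad f(x)$ does not change the distance to this half-space.

\emph{Contractions preserve $K$.} It suffices to show that $x\notin K$ implies
$(1+r)x\notin K$ for $r\ge0$. Let $x=(a,y)$ be at distance less than $1$ from
$(a_0,y_0)\in\mathcal{C}$. Then $a\ge a_0-1\ge q(y_0)+1\ge q(y)$, and so
\[
h(y_0+ry)\le h(y_0)+rq(y)\le a_0+ra .
\]
Thus $(a_0,y_0)+rx$ belongs to $\mathcal{C}$, and it is at distance less than $1$ from
$(1+r)x$.

Since $x_1=0$ and
$x_{t+1}=\frac{\lambda_{t+1}}{\lambda_t}\big(x_t-\lambda_t\eta_t\grad F(x_t)\big)$, all
iterates lie in $K\subseteq H_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signed}}

Dividing $F$ and the gradients by $G$, we may assume that $G=1$. The algorithm uses
Lemma~\ref{lem:translate} to visit the values of many terms and measure their norms.
From these numbers it selects a term close to $x^*$ and moves there.

Enumerate the terms as $\tau_1,\tau_2,\dots$, let $v_i=[\tau_i]$, and define
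\[
J_n(z)=\norm{z}^2+n\sum_{i=1}^n\big(\ip{\grad F(v_i)}{z-v_i}\big)_+ .
\]

\begin{lemma}[Selection]
\label{lem:select}
Let $N$ be as in Lemma~\ref{lem:terms}. If $z_n\in N$ and
$J_n(z_n)\le\min_H J_n+3/n$ for all large $n$, then $\norm{z_n-x^*}\to0$.
\end{lemma}
\begin{proof}
Coherence gives $J_n(x^*)=\norm{x^*}^2$. So, for large $n$ and all $i\le n$,
\[
\norm{z_n}^2\le\norm{x^*}^2+\frac3n,\qquad
\ip{\grad F(v_i)}{z_n-v_i}\le\frac{\norm{x^*}^2+3}{n}.
\]
Let $z\in N$ be the weak limit of a subsequence. Then $\ip{\grad F(v)}{z-v}\le0$ for
every $v=v_i$, and by continuity for every $v\in N$. By Lemma~\ref{lem:terms}, we may
take $v=(z+x^*)/2$. Then $z-v=v-x^*$, so \eqref{eq:vc} forces $v=x^*$, that is,
$z=x^*$. Hence the bounded sequence $z_n$ converges weakly to $x^*$. Since
$\limsup_n\norm{z_n}\le\norm{x^*}$, it converges in norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
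We first fix some finite objects that do not depend on $F$. By the optimality
condition, the minimizer of $J_n$ has the form $-\sum_{i\le n}a_i\grad F(v_i)$ with
$a\in[0,n/2]^n$. On this cube, $J_n$ is Lipschitz as a function of $a$, with a constant
that depends only on $n$. A fine rational grid therefore gives a finite set
$\mathcal{S}_n$ of terms such that, for every $F$,
\[
\min_{\tau\in\mathcal{S}_n}J_n([\tau])\le\min_H J_n+\frac1n .
\]
By polarization, the numbers $J_n([\tau])$, $\tau\in\mathcal{S}_n$, are fixed continuous
functions of the norms $\norm{[\tau']}$, where $\tau'$ ranges over a finite set
$\mathcal{M}_n$ of terms. Each of these norms lies in $[0,M_{\tau'}]$. By uniform
continuity, there is $\epsilon_n\in(0,1/n]$ such that estimates of the norms within
$\epsilon_n$ give estimates of all $J_n([\tau])$, $\tau\in\mathcal{S}_n$, within $1/n$.

The algorithm works in stages $n=1,2,\dots$. Let
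$\epsilon_n'=\epsilon_n/(2n\sqrt{|\mathcal{M}_n|+1})$. A \emph{visit} to $\tau$ in stage $n$
first multiplies the iterate $x_t$ by $\epsilon_n'/(1+\norm{x_t})$. It then runs the
program of Lemma~\ref{lem:translate} for $\tau$, with $c=R=1$, $L=n$ and accuracy
$\epsilon_n'$. Stage $n$ consists of three parts.
\begin{enumerate}[nosep]
\item Visit every term of $\mathcal{M}_n$, and record the norm of the iterate at the
end of each visit.
\item Visit the term $\hat\tau_n\in\mathcal{S}_n$ with the smallest estimate of $J_n$.
\item Stay at the resulting point for a number of idle rounds, with $\alpha=1$ and
$\gamma=0$.
\end{enumerate}
Pad the finitely many possible visits of part 2 to a common length with idle rounds.
Then parts 1 and 2 take a deterministic number $W_n$ of rounds. Let part 3 last
$n(W_1+\dots+W_{n+1})$ rounds, and let $\mathcal{T}$ be the set of all rounds that
belong to part 3 of some stage. At any time during stage $n+1$, the fraction of past
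rounds outside $\mathcal{T}$ is at most $1/n$. So $\mathcal{T}$ has density one.

Suppose that $n$ is at least the Lipschitz constant of $\grad F$. The choice of
$\hat\tau_n$ is made before its visit starts, so the gradients remain unbiased
conditionally on it. By Lemma~\ref{lem:translate}, every visit of stage $n$ ends within
$2\epsilon_n'$ of its target in the norm $\norm{\cdot}_2$. By Chebyshev's inequality and
a union bound, all of them end within $\epsilon_n$ of their targets with probability at
least $1-n^{-2}$. By the Borel--Cantelli lemma, almost surely this happens for all
large $n$. For those $n$, we have $J_n([\hat\tau_n])\le\min_H J_n+3/n$, and
$\norm{x_t-[\hat\tau_n]}\le1/n$ throughout part 3. Lemma~\ref{lem:select} with
$z_n=[\hat\tau_n]$ completes the proof.
\end{proof}

\section{Discussion of Limitations and Future Work}
\label{sec:discussion}

In $\R^d$, variational coherence is enough for radial FTRL with non-negative learning
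rates. In $\ell^2$ it is not, whatever the tuning. We close with the limits of our
results.

\paragraph{Other algorithms}
Theorems~\ref{thm:nonneg}--\ref{thm:monotone} concern classes of update rules. They are
not information-theoretic, and by Theorem~\ref{thm:signed} they cannot be. They do not
cover general non-radial regularizers, extragradient steps, or methods that restart
from an average of their iterates. We do not know whether every method that keeps a
bounded number of vectors and combines them with non-negative coefficients must fail.

\paragraph{Additional assumptions}
Both examples are bounded functions. Their gradients are non-zero away from $x^*$, but
the inner product in \eqref{eq:vc} has no positive lower bound outside a ball around
$x^*$. So they are consistent with the remark of \citet{OrabonaP21} on the condition of
\citet{Bottou98}. We do not know whether a single coercive function can defeat all
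non-negative tunings.

\paragraph{Convergence of the whole sequence}
Theorem~\ref{thm:signed} gives no rate, assumes a Lipschitz gradient, and relies on
exact real arithmetic. Outside $\mathcal{T}$, its iterates return to the vicinity of the
origin infinitely often. We leave open whether signed learning rates can make the
whole sequence converge.

\appendix

\section{Proofs for Section~\ref{sec:proof-nonneg}}
\label{app:cone}

The natural candidate for Lemma~\ref{lem:cone} is $-p(z)/\norm{z}$. It has two defects:
it is not differentiable at $y=0$, and it is constant along rays. We repair the first
with a cutoff and the second with a small perturbation.

Let $S$ be the unit sphere of $H_0$. For $z\in S$, let $P_z$ be the orthogonal
projection onto $z^\perp$. For $z=(a,y)\ne0$, define
\[
\tilde p(z)=\ip{w}{y}-a+\chi\!\left(\frac{4\norm{y}^2}{\norm{z}^2}\right)q(y).
\]
This function is positively homogeneous, and $|\tilde p(z)|\le\ell\norm{z}$. Its last
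term vanishes unless $\norm{y}^2\ge\norm{z}^2/8$. Since $q(y)\ge\sqrt\delta\norm{y}$, it
follows that $\tilde p$ is $C^\infty$ away from $0$ and that each of its derivatives is
bounded on $S$.

The gradient of $\norm{y}^2/\norm{z}^2$ has norm at most $4/\norm{z}$. So the gradient
of the last term of $\tilde p$ has norm at most $1+16\sup\chi'$. Together with
\eqref{eq:subdiff}, this gives
\begin{equation}
\label{eq:close}
\norm{\grad\tilde p(z)-(0,w)}\le c_0,\qquad
\norm{n-(0,w)}\le c_0\quad\text{for all } n\in\partial p(z).
\end{equation}

\begin{lemma}[No critical directions]
\label{lem:transversal}
For $z\in S$, let $D(z)=\min\{1,\norm{P_z\grad\tilde p(z)}^2\}$. If $p(z)\ge0$, then
\[
\ip{P_z\grad\tilde p(z)}{n}\ge D(z)>0\qquad\text{for all } n\in\partial p(z).
\]
\end{lemma}
\begin{proof}
Write $z=(a,y)$.

\textbf{Case $\norm{y}\le\frac12$.} Let $m=\norm{P_z(0,w)}$. Since
$|\ip{(0,w)}{z}|\le\norm{w}/2$, we have $m\ge\norm{w}/2\ge4c_0$ by \eqref{eq:w-large}. By
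\eqref{eq:close}, $\norm{P_z\grad\tilde p(z)}\ge3c_0$, so $D(z)=1$. Moreover,
\[
\ip{P_z\grad\tilde p(z)}{n}=\ip{P_z\grad\tilde p(z)}{P_zn}
\ge m^2-2c_0m-c_0^2\ge7c_0^2\ge1 .
\]

\textbf{Case $\norm{y}>\frac12$.} Here $\tilde p=p$ near $z$, so $n=\grad\tilde p(z)$ and
the inner product equals $\norm{P_z\grad p(z)}^2$. Suppose that it is zero. Then
$\grad p(z)=\kappa z$, where $\kappa=\ip{\grad p(z)}{z}=p(z)\ge0$ by homogeneity. The
component of this equation in $Y$ reads $w+By/q(y)=\kappa y$. With
$\mu=\kappa q(y)\ge0$, we obtain
\[
y(s)=\frac{q(y)\,w(s)}{\mu-s}\qquad\text{for almost every } s .
\]
Therefore $q(y)^2=q(y)^2I(\mu)$. Since $y\ne0$, this contradicts
Lemma~\ref{lem:secular}.
\end{proof}

\begin{lemma}[Perturbation]
\label{lem:perturb}
There is a positive $C^\infty$ function $\nu$ on $H_0\setminus\{0\}$ that is constant
along rays, is bounded on $S$ together with each of its derivatives, and satisfies
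\[
\nu(z)+\norm{\grad\nu(z)}\le D(z)/\ell\qquad\text{for all } z\in S
\text{ with } p(z)\ge0 .
\]
\end{lemma}
\begin{proof}
For each $u\in S$, choose $\epsilon_u>0$ such that $D(z)\ge\epsilon_u$ for all $z\in S$
with $\norm{z-u}\le\epsilon_u$ and $p(z)\ge0$. If $p(u)\ge0$, this is possible by
Lemma~\ref{lem:transversal} and the continuity of $D$. If $p(u)<0$, the condition is
vacuous for small $\epsilon_u$. Let
\[
b_u(z)=1-\chi\!\left(\epsilon_u^{-2}\norm{\tfrac{z}{\norm{z}}-u}^2\right).
\]
Each derivative of $b_u$ is bounded on $S$. Both $b_u$ and its gradient vanish at the
points $z\in S$ with $\norm{z-u}>\epsilon_u$.

The open sets $\{b_u>0\}$ cover $S$. Since $S$ is separable, countably many of them
cover $S$, say those of $u_1,u_2,\dots$. Choose $k_i>0$ so small that, on $S$,
\[
k_i\big(b_{u_i}+\norm{\grad b_{u_i}}\big)\le2^{-i}\epsilon_{u_i}/\ell
\]
and the derivatives of $k_ib_{u_i}$ of orders $0,\dots,i$ are bounded by $2^{-i}$. Let
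$\nu=\sum_ik_ib_{u_i}$. The series of derivatives of each order converges uniformly on
$S$, and by homogeneity locally uniformly away from $0$. So $\nu$ has the stated
regularity, and it is positive. At a point $z\in S$ with $p(z)\ge0$, only indices with
$\epsilon_{u_i}\le D(z)$ contribute. This gives the inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Let $\rho(r)=r/(1+r)$, so that $\rho(r)$ and $r\rho'(r)$ lie in $(0,1)$ for $r>0$. Define
\[
f(z)=\ell-\frac{\tilde p(z)}{\norm{z}}+\nu(z)\rho(\norm{z}).
\]
This function is positive and $C^\infty$ away from $0$. The functions
$\tilde p(z)/\norm{z}$ and $\nu$ are constant along rays and have bounded derivatives on
$S$, which gives (i). For $z=ru$ with $u\in S$ and $r>0$,
\[
r\grad f(z)=-P_u\grad\tilde p(u)+\rho(r)\grad\nu(u)+r\rho'(r)\nu(u)\,u .
\]
The first two vectors on the right are orthogonal to $u$. Hence
$\ip{\grad f(z)}{z}=r\rho'(r)\nu(u)>0$, which is (ii). If $p(z)\ge0$ and
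$n\in\partial p(z)=\partial p(u)$, then $\norm{n}\le\ell$.
Lemmas~\ref{lem:transversal} and~\ref{lem:perturb} give
\[
r\ip{\grad f(z)}{n}\le-D(u)+\ell\big(\norm{\grad\nu(u)}+\nu(u)\big)\le0 ,
\]
which is (iii).
\end{proof}

\section{Proofs for Section~\ref{sec:proof-monotone}}
\label{app:hyperboloid}

We first show that no normal line of the hyperboloid passes through $x'$.

\begin{lemma}[No normal through $x'$]
\label{lem:normal}
For every $u\in Y$, the vector $r(u)=u-w+(h(u)-5)\grad h(u)$ is non-zero.
\end{lemma}
\begin{proof}
We have $\grad h(u)=Bu/\omega(u)$ and $h(u)-5=\omega(u)-3$. Let $\kappa=3/\omega(u)-1$,
and note that $\kappa\le2$. If $r(u)=0$, then
\[
(1-\kappa s)\,u(s)=w(s)\qquad\text{for almost every } s .
\]
If $\kappa>1$, then $1/\kappa\in[\frac12,1)$. So Lemma~\ref{lem:secular} gives
$q(u)^2=\kappa^{-2}I(1/\kappa)=\infty$, which is impossible. If $\kappa\le1$, then
$1-\kappa s\ge1-s$. So $q(u)^2\le I(1)=\frac12$ and $\omega(u)^2\le\frac32$. But
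$\kappa\le1$ means that $\omega(u)^2\ge\frac94$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyperboloid}]
The derivatives of $h$ of orders one to three are bounded, and $\norm{\grad h}\le1$. By
the Cauchy--Schwarz inequality for the inner product defined by $B$,
\begin{equation}
\label{eq:hessian}
\grad^2h(u)=\frac{B}{\omega(u)}-\frac{Bu\otimes Bu}{\omega(u)^3}
\succeq\frac{B}{\omega(u)^3}\succeq\frac{\delta}{\omega(u)^3}\,\mathrm{Id}.
\end{equation}

Let $x=(a,y)\notin\mathcal{C}$. Its projection has the form $\Pi x=(h(u),u)$, and
$x-\Pi x=\mu\,(-1,\grad h(u))$ with $\mu=h(u)-a>0$. Thus the continuous map
$u=u(x)$ solves
\begin{equation}
\label{eq:implicit}
u+(h(u)-a)\grad h(u)=y .
\end{equation}
The derivative of the left-hand side with respect to $u$ is
\[
A=\mathrm{Id}+\grad h(u)\otimes\grad h(u)+\mu\grad^2h(u)\succeq\mathrm{Id}.
\]
By the implicit function theorem, $u$ is $C^\infty$ on $H_0\setminus\mathcal{C}$, and its
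derivative in the direction $(\dot a,\dot y)$ is
\begin{equation}
\label{eq:du}
u'(x)(\dot a,\dot y)=A^{-1}\big(\dot y+\dot a\,\grad h(u)\big).
\end{equation}
Let $\Phi(u)=\norm{(h(u),u)-x'}^2$. Then $f(x)=2-e^{-\Phi(u(x))}$ and
$\grad\Phi(u)=2r(u)$.

\emph{Bounds on the derivatives.} By \eqref{eq:du}, $\norm{u'(x)}\le2$. So the
derivative of $A$ with respect to $x$ has norm $O(1+\mu)$. By \eqref{eq:hessian},
$(1+\mu)\norm{A^{-1}}\le1+\omega(u)^3/\delta$. Differentiating \eqref{eq:du} therefore
gives $\norm{u''(x)}=O(\omega(u)^3)$, with a constant that does not depend on $x$.
Hence the first two derivatives of $f$ are bounded by a polynomial in $\norm{u}$ times
$e^{-\Phi(u)}\le e^{-\norm{u-w}^2}$. So they are bounded.

\emph{The normal direction.} By \eqref{eq:du}, $u'(x)(-1,\grad h(u))=0$. Hence
$\ip{\grad f(x)}{x-\Pi x}=0$.

\emph{The radial direction.} By \eqref{eq:du} and \eqref{eq:implicit},
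\[
u'(x)(x-x')=A^{-1}\big(y-w+(a-5)\grad h(u)\big)=A^{-1}r(u).
\]
Therefore $\ip{\grad f(x)}{x-x'}=2e^{-\Phi(u)}\ip{r(u)}{A^{-1}r(u)}$. This is positive,
because $A$ is positive definite and $r(u)\ne0$ by Lemma~\ref{lem:normal}.
\end{proof}

\end{document}
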